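\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NOT}{\mathop{\rm not}}
\begin{document}

\title{Superexponential transients of\\ Integrate and Fire oscillators with global coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long $N$ linear Integrate and Fire oscillators with different frequencies can take to synchronize, when they are coupled all to all by equal additive excitatory pulses with absorption. For every rational coupling $0<\alpha<1$ and infinitely many $N$ we construct populations that satisfy Bottani's locking conditions, have a relative spread of periods $O(1/N)$, and synchronize from an open set of initial states, but only after $N^{cN}$ periods. Our periods are multiples of a fixed fraction of the pulse. In this class the bound is optimal up to the value of $c$, and a spread of at most one pulse allows only transients $O(N^2)$. A second construction has transients of at least $e^{cN}$ periods and tolerates relative errors $c/N^2$ on the periods. Deciding whether a given state synchronizes is PSPACE-complete. These are worst case results and do not concern random samples of frequencies.
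\end{abstract}

\section{Introduction}

Fireflies, pacemaker cells and neurons interact through brief signals and can nevertheless settle on a common rhythm. Since the work of Peskin \cite{Peskin}, the basic model of this phenomenon has been an assembly of Integrate and Fire (IF) oscillators, each of which excites all the others when it fires. Mirollo and Strogatz \cite{MS} proved that identical leaky oscillators synchronize from almost every initial state.

Bottani \cite{Bottani} showed that additive pulses can take the place of leakiness, and went on to linear oscillators with quenched disorder. He found the inequalities on the free periods under which an avalanche of the whole population repeats itself. He argued that these locking conditions lead to complete synchronization whatever the initial state, and his simulations of random samples gave a transient linear in the number $N$ of oscillators. Senn and Urbanczik \cite{SU} later proved that, for generic parameters, sufficiently similar linear oscillators do synchronize from every initial state. For identical oscillators, the transient has been described as an aggregation process \cite{OKS}, and O'Keeffe \cite{OK} has recently obtained exact volumes for the basin of synchrony.

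Long transients are usually associated with a structured network of connections. They are seen numerically in diluted networks \cite{Zumdieck,Zillmer}, and Zumdieck {\sl et al.} \cite{Zumdieck} contrast them with the rapid convergence of globally coupled units. The exponential transients of threshold automata \cite{Goles} rely on individually chosen weights, and the simulation of Turing machines by spiking neurons \cite{Maass} on chosen weights and delays. Hoppensteadt and Izhikevich \cite{HI} obtain an effective wiring among uniformly coupled oscillators of different frequencies, but impose it by an external signal.

Bottani's model has equal weights, no delays and no input. We show that its transients can nevertheless be longer than any exponential of $N$, even when the locking conditions hold and the relative disorder vanishes as $1/N$. We also show that no criterion testable in polynomial time decides which states synchronize, unless $\mathrm{P}=\mathrm{PSPACE}$. The cause is absorption. An oscillator caught in an avalanche loses part of the pulses, an effect absent from the first return map used in \cite{Bottani}. It also carries the timing of that avalanche to a later one, selected by its period.

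The model and the results are stated below. Section \ref{upper} gives the upper bounds, section \ref{long} the construction, and section \ref{conclusion} a discussion. Two steps of the proof are detailed in the appendices.

\subsection{Model and results}

We use the model with a distribution of frequencies of \cite{Bottani}. The state $E_i$ of oscillator $i$ grows with slope one up to a threshold $\theta_i$, which is also its free period. The periods lie in $[a-D/2,a+D/2]$, with $D<2a$. An oscillator at or above its threshold fires: it is reset to zero and adds $\delta=\alpha a/N$ to the other states. This may cause an instantaneous avalanche of firings. By the absorption rule, an oscillator that has fired stays at zero until the avalanche is over.

We take the pulse as unit, so that $\delta=1$ and $a=N/\alpha$. A bounded $D$ thus means a relative disorder $O(1/N)$. With the periods in increasing order, the locking conditions are
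\begin{equation}
\theta_{j+1}-\theta_1\le j,\qquad 1\le j<N. \label{lock}
\end{equation}
Let $T_S$ be the time, in units of $a$, of the first avalanche from which on every avalanche contains all the oscillators. If there is none, $T_S=\infty$. Throughout, $\alpha\in(0,1)$ is a fixed rational number, and the positive constants $c$, $C$ depend only on $\alpha$.

\begin{theorem}\label{main}
Statements (a) and (b) each hold for all $N$ in an infinite arithmetic progression. Their populations have $D\le C$, satisfy (\ref{lock}), and have periods that are multiples of $1/K$, for an integer $K=K(\alpha)$.
\begin{enumerate}
\item[(a)] There are a population and an initial state such that
$$N^{cN}\le T_S<\infty .$$
This remains true when each initial $E_i$ is changed by at most $c/N$.
\item[(b)] There are a population and two initial states such that $e^{cN}\le T_S<\infty$ from the first, while from the second no avalanche ever contains more than $C$ oscillators. This remains true when each initial $E_i$ and each period is changed by at most $c/N$, even if the change of period is different after every reset.
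\item[(c)] Given rational periods and initial states, deciding whether $T_S<\infty$ is PSPACE-complete, even for populations with $D\le C$ that satisfy (\ref{lock}).
\end{enumerate}
\end{theorem}

\begin{theorem}\label{bounds}
Let the periods be multiples of $1/K$, for any integer $K\ge1$. For every real initial state with $T_S<\infty$ one has $T_S\le (CKN^2)^N$. If moreover $D\le1$, then $T_S\le CKN^2$.
\end{theorem}

For the grid of periods and the sizes of Theorem \ref{main}(a), the longest finite transient is therefore $\exp\Theta(N\log N)$, and the order $1/N$ of the relative disorder cannot be lowered. The case $D\le1$ only quantifies the mechanism of \cite{Bottani,SU} and is included for comparison.

\section{Locked groups and upper bounds}
\label{upper}

\paragraph{Dates.}
Call {\sl date} the quantity $\xi=t+(\mbox{number of pulses emitted so far})$, the pulses of an avalanche being counted one after the other. The {\sl due date} $d_i=\xi+\theta_i-E_i$ of an oscillator stays constant until it fires. Order the due dates as $d_{(1)}\le d_{(2)}\le\dots$. The next avalanche starts at $f=d_{(1)}$. Its size $M$ is the least $j$ with $d_{(j+1)}>f+j$, or $N$ if there is no such $j$. It ends at $e=f+M$, contains exactly the oscillators due in $[f,e]$, and gives them the new due dates $e+\theta_i$.

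Since $d_{(j)}\le f+j-1$ for $j\le M$, we have the following fact.
\begin{quote}
(F) An avalanche that contains $j\ge1$ oscillators due at $d$ or later ends at $d+j$ or later.
\end{quote}

\begin{lemma}\label{locked}
Suppose that all the periods stay in $[\theta_-,\theta_-+\Delta]$, and call an oscillator fast if its period never exceeds $\theta_-+1$. Let the set $S$ of members of some avalanche contain at least $\max(1,\Delta)$ fast oscillators. Then:
(i) the members of $S$ always fire together afterwards;
(ii) no oscillator fires twice between two successive firings of $S$;
(iii) if $|S|>(N+\Delta)/2$, then $T_S<\infty$.
\end{lemma}

\noindent{\sl Proof.} Let the avalanche end at $e$, and let $d\ge e+\theta_-$ be the first new due date in $S$. By (F), the avalanche containing $d$ reaches $d+1$, so it contains the fast members of $S$. By (F) again it reaches $d+\Delta$, so it contains $S$. This gives (i) by induction.

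The new avalanche starts no later than $e+\theta_-+1$. An oscillator firing in between is reset after $e+1$, and is next due after $e+1+\theta_-$. This gives (ii).

The resets of $S$ are at least $\theta_-+|S|$ apart. Those of an oscillator that never fires with $S$ are at most $\theta_-+\Delta+N-|S|$ apart. Under the hypothesis of (iii) this contradicts (ii). So every oscillator joins $S$, and stays by (i). \hfill$\square$

\paragraph{Proof of Theorem \ref{bounds}.}
The dynamics creates no new fractional parts (compare \cite{OK} for identical oscillators): every due date and every end of an avalanche is congruent modulo $1/K$ to an initial due date. At the end $e$ of an avalanche, the state is given by the numbers $d_i-e\in(0,\theta_i]$. It therefore takes at most $N(2aKN)^N$ values. If a state repeats, the evolution is periodic from then on. So when $T_S<\infty$, no state repeats before synchronization. Avalanches are at most a time $2a$ apart, and the first bound follows.

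If $D\le1$, all the oscillators are fast. By Lemma \ref{locked}(i), groups that have fired together can only merge. Between mergers, a group $G$ is reset at regular intervals $\min_G\theta_i+|G|\le3a$, and by (ii) any two groups fire alternately. If their intervals differ, their lag changes by at least $1/K$ per cycle, which can last only $O(aK)$ cycles. If all the intervals are equal, the pattern repeats forever. There are fewer than $N$ mergers, so a finite $T_S$ is $O(NaK)$. \hfill$\square$

\section{Systems with long transients}
\label{long}

We shall cut the axis of dates into slots of bounded length, each with one main avalanche. A small displacement of this avalanche stores a number. An oscillator that leaves one slot and triggers the avalanche of another copies the number. One that arrives near the end of an avalanche may or may not be absorbed, and so compares two numbers. Reading a long time axis as a spatial ring is a familiar device for delayed feedback systems \cite{Arecchi}.

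We first describe the computation, then choose periods that carry it out.

\subsection{Networks of copies and tests}
\label{networks}

\paragraph{Nodes.}
A network has finitely many nodes, each with a sequence of values in $[0,2]$ indexed by $u\in\mathbb Z$. A {\sl link} of lag $\lambda$ joins two different nodes. At index $u$ it presents to its target the value of its source at index $u-\lambda$. The lags are $Q-1$, $Q$ or $Q+1$, where $Q$ is a large integer; an unspecified lag is $Q$.

Each node receives one or two {\sl copy links} and at most one {\sl test link}. Let $x$ be the least value presented by its copy links. Without a test link the node has value $x$. If a test link with parameter $\gamma\in\{0,1/2\}$ presents $y$, the node has value
\begin{equation}
x\triangleleft_\gamma y=x+\mathbf 1[\,y\le x+\gamma\,]. \label{test}
\end{equation}
The sources of the test links are special nodes called {\sl buffers}. There is also one {\sl alarm} node, which is the source of no link. The buffers and the alarm each receive a single copy link and no test link. All the other nodes are called {\sl ordinary}, and only they are sources of copy links.

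Two ordinary nodes $o$ and $o'$ supply the constant $0$. The node $o'$ copies $o$, and $o$ copies $o'$ through two links, of lags $Q$ and $Q+1$.

\paragraph{Gates.}
Put $\NOT y=0\triangleleft_{1/2}y$. For bits $b,b'$ and numbers $x,y\in(0,1/4]$, formula (\ref{test}) gives
\begin{align*}
\NOT(b\triangleleft_{1/2}\NOT b')&=\mathbf 1[b=b'=0],\\
\NOT(x\triangleleft_0y)&=\mathbf 1[x<y],\\
\min(x\triangleleft_{1/2}b,\ y\triangleleft_{1/2}\NOT b)&=bx+(1-b)y .
\end{align*}
We thus have all Boolean functions, comparisons and selections, with all intermediate values in $[0,2]$.

\paragraph{Machines.}
Consider a Turing machine on a row of $\ell$ cells. The first cell is a fixed marker that the head never enters, and the state of the head is included in the letter of its cell. When the machine accepts, a special letter appears in one cell for one step, and the head disappears.

We may also place the {\sl tokens} $j/(4\ell)$, $1\le j\le\ell$, one in each cell. The head may then spend a step, without moving, to compare its token with the next one or to exchange the two. The token of the marker never moves. We use three fixed machines.
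\begin{enumerate}
\item[(a)] The first runs through the $(\ell-1)!$ orders of the movable tokens, by the classical lexicographic method \cite{Knuth}. It marks the last cell whose token $x$ is smaller than the next token, and accepts if there is no such cell. It moves $x$ to the right as long as the next token is larger. It carries the token now just left of $x$ back to the marked cell. Finally it sorts the tokens beyond the mark increasingly, erases the mark, and begins again. Only adjacent comparisons and exchanges are needed.
\item[(b)] The second has no tokens. It counts in binary and accepts when the row overflows.
\item[(c)] The third has no tokens. It decides in linear space whether a quantified Boolean formula is true, a PSPACE-complete problem \cite{GJ}.
\end{enumerate}

Write the successive rows one after the other as a sequence $X(u)$. The initial row occupies $-\ell\le u<0$ and is repeated periodically to the left. Then
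$$X(u)=F\big(X(u-\ell-1),X(u-\ell),X(u-\ell+1)\big),\qquad u\ge0,$$
where $F$ is a fixed circuit of the above gates. It compares only tokens of consecutive cells, which are always different.

Store the bits and the token of $X(u)$ in ordinary nodes. Copy these with the lags $Q-1$, $Q$, $Q+1$, apply the circuit, and feed its outputs back to them. By inserting plain copies, we give all the paths around this loop the same number $\Lambda\ge2$ of links. The network then computes $X$, with $\ell=\Lambda Q$. For $u<0$ the inner nodes are given the values that the circuit computes from $X$.

The alarm copies a bit that signals the special letter. It equals $1$ for exactly one $u\ge0$ if the machine accepts, and $0$ in all other cases.

For a machine without tokens we call the network {\sl Boolean}. We then arrange, by a double negation if necessary, that each stored bit is the output of a negation. In a Boolean network only $o$ has two copy links, and following copy links backwards from any node leads to $o$. The two sides of the inequality in (\ref{test}) always differ by at least $1/(4\ell)$, and by at least $1/4$ in a Boolean network.

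\subsection{Choice of the periods}

Fix one of the three networks, with $G$ nodes and $L$ links. Only $Q$ will tend to infinity.

\paragraph{Slots.}
Put $R=16\cdot2^G$ and $n=R(Q+2)+1$. The slots are indexed by $s\in\mathbb Z$, and the {\sl type} of a slot is $s\bmod R$. The node $g\in\{1,\dots,G\}$ gets the type $p_g=4\cdot2^g$. These types form a Sidon set: the differences $p_{g'}-p_g$ with $g\ne g'$ are nonzero and all distinct modulo $R$.

For a {\sl node slot} $s=Ru+p_g$, let $z_s$ be the value of $g$ at index $u$. For the other slots let $z_s=z_{s-n}$. This defines all the $z_s$, because $n\equiv1\pmod R$. A link of lag $\lambda$ from $g$ to $g'$ gets the {\sl step}
$$k=R\lambda+p_{g'}-p_g,\qquad n-4R\le k\le n-2 .$$
We call the link {\sl active} in the slots of type $p_{g'}$.

Let $A=L+20+\lceil10/\alpha\rceil$. Define a height, depending only on the type, by
$$
h=\begin{cases}
-A&\mbox{at the types of the ordinary nodes},\\
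A&\mbox{at the types of the buffers, and at all the types }p_g-1,\\
A+10&\mbox{at the type of the alarm},\\
0&\mbox{elsewhere.}
\end{cases}
$$
If a link of step $k$ is not active in the slot $s$, then
\begin{equation}
h(s-k)-h(s-1)\ge-A-10,\qquad h(s-k)-h(s)\le A+10 . \label{sidon}
\end{equation}
Indeed, the first inequality can fail only if $h(s-k)<0<h(s-1)$, and the second only if $h(s)<0<h(s-k)$. Since $4$ divides $k$, in either case $s-k$ and $s$ are both node slots. By the Sidon property the link is then active.

\paragraph{The population.}
Put
$$B=3A+6L,\quad \Gamma=B+3A,\quad Y=A+\tfrac{21}2,\quad v=A+Y,\quad w=m+B .$$
The integer $m$ and the length $P$ of a slot are chosen below. The population is listed in table \ref{families}. A family of step $k$ consists of $k$ groups, one for each class of slots modulo $k$. Each slot is thus attended by exactly one group of the family. There are in addition $(Jn+1)/R$ messengers, where $J\equiv-1\pmod R$.

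\begin{table}[ht]
$$\begin{tabular}{|lccc|}
\hline
family&size of a group&period&step\\
\hline
walls&$m$&$nP-w$&$n$\\
followers&$m$&$nP-m-1/(4R)$&$n$\\
each copy link&$6$&$kP-w+2A-3$&$k$\\
each test link&$1$&$kP-2A-\gamma$&$k$\\
ballast&$b(p)$&$(n-1)P-w+3A$&$n-1$\\
messengers&$1$&$nP+v-1$&see \ref{schedule}\\
\hline
\end{tabular}$$
\caption{\sl The families of oscillators. A ballast group attends slots of a single type $p$, since $R$ divides $n-1$.}
\label{families}
\end{table}

The {\sl main avalanche} of a slot $s$ will contain its wall, its ballast, its link groups other than an active test oscillator, and one messenger if the type is $p_o$. We choose the size of the ballast so that these number
\begin{equation}
w+h(s)-h(s-1)+3\cdot\mathbf 1[s\mbox{ is a node slot}]. \label{mass}
\end{equation}
Then $b(p)$ does not depend on $m$, and $b(p)\ge B-(2A+10)-6L-1>0$. An active test oscillator may join the avalanche in addition.

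Let $\mu$ be the sum of the group sizes of the $L$ links. The size $N$ is an affine function of $Q$, and
$$N=\nu n+O(1),\qquad \nu=2m+\mu+\frac1R\Big(J+\sum_pb(p)\Big).$$
We take $P=\nu/\alpha$. All the periods are then $nP+O(1)=N/\alpha+O(1)$, so the coupling is $\alpha$ and $D$ is bounded. The periods have a common denominator independent of $Q$.

It remains to choose $J$ and $m$. We require
\begin{equation}
\chi:=Y-1+m+(J-1)v-P+w\in[A+3,2A],\qquad m\ge10\Gamma,\qquad \nu\le2.2\,m. \label{choice}
\end{equation}
Up to a constant, $\chi=J(v-1/(\alpha R))-2m(1/\alpha-1)$. Raising $m$ by one lowers $\chi$ by less than $A-3$, so for each large $J$ some $m$ meets the first condition. As $J\to\infty$, the ratio $m/J$ tends to $(\alpha v-1/R)/(2-2\alpha)>9$. The other two conditions therefore hold for large $J$, and we fix such a $J$.

Since $P>w$, the shortest period belongs to a link. It is shared by at least $n-4R>D$ oscillators when $Q$ is large. Hence (\ref{lock}) holds.

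\subsection{The sequence of avalanches}
\label{schedule}

\paragraph{The schedule.}
We claim that the slot $s$ consists of the following avalanches, in this order:
\begin{enumerate}
\item the main avalanche, ending at the date
\begin{equation}
sP+h(s)+z_s\,; \label{end}
\end{equation}
\item the active test oscillator alone, if there is one and the inequality in (\ref{test}) is false;
\item the follower, together with a messenger if the type is $p_o+1$;
\item some messengers, each alone.
\end{enumerate}
One messenger leaves the main avalanche of each slot $s$ of type $p_o$. It fires with the follower of the slot $s+n$, and this avalanche ends at $(s+n)P+Y+m$. It fires alone in the slots $s+jn$, $2\le j<J$. It then enters the main avalanche of the slot $s+Jn+1$, which is again of type $p_o$.

For $s<0$ we use this description only to define the initial due dates, letting all the test oscillators leave from the main avalanche. The evolution starts one unit of date before the main avalanche of slot $0$. We now check, by induction on $s\ge0$, that the due dates produce this schedule. The only exception will be a slot where the alarm equals $1$.

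\paragraph{Start of the main avalanche.}
Table \ref{arrivals} follows from (\ref{end}) and table \ref{families}. Its last line is computed below.

\begin{table}[ht]
$$\begin{tabular}{|ll|}
\hline
group&due date minus $(sP-w)$\\
\hline
wall&$h(s-1)+z_{s-n}$\\
copy link of step $k$&$2A-3+h(s-k)+z_{s-k}$\\
ballast&$3A+h(s)+z_{s-n+1}$\\
messenger (type $p_o$ only)&$\chi$\\
\hline
\end{tabular}$$
\caption{\sl Arrivals in the slot $s$, apart from the test oscillators.}
\label{arrivals}
\end{table}

By (\ref{sidon}), an inactive copy group is due at least $A-15$ after the wall. The ballast and the messenger are also due at least one unit after the wall. All of them are due at most $5A+12<m-1$ after it, so its pulses make them fire.

In a slot that is not a node slot, the wall therefore starts the avalanche. By (\ref{mass}) the end is $sP+h(s)+z_{s-n}$, as claimed, provided that the inactive test oscillators join.

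In a node slot, the entry of the wall in table \ref{arrivals} lies in $[A,A+2]$. That of an active copy group is $A-3+z_{s-k}\in[A-3,A-1]$. The earliest active copy group starts the avalanche, and its six pulses reach the wall and the other active copy group, if any. Under the same proviso, and without the active test oscillator, (\ref{mass}) gives the end $sP+h(s)+x$, where $x$ is the least copied value.

\paragraph{Test oscillators.}
A test oscillator leaves the slot $s-k$ at $(s-k)P+h(s-k)+z'$, with $0\le z'\le3$ whether or not it fired alone. It is next due at
$$sP+h(s-k)+z'-2A-\gamma .$$
This is at least $sP-3A-1/2$, well after the wall. If the link is inactive, (\ref{sidon}) shows that it is at most $sP+h(s)-A+13$. Even without any test oscillator the avalanche reaches $sP+h(s)-L$. Since $A\ge L+20$, all the inactive test oscillators join.

If the link is active, the oscillator comes from the main avalanche of a buffer, of value $y$. It is due at $sP-A+y-\gamma$, while without it the avalanche ends at $sP-A+x$. So it is absorbed, and delays the end by one unit, exactly when $y\le x+\gamma$. This is the rule (\ref{test}), and (\ref{end}) is proved.

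\paragraph{Followers.}
A messenger leaving a slot $s$ of type $p_o$ at $sP-A$ is next due at $(s+n)P+Y-1$. Suppose that it triggers the follower, so that both are reset at $(s+n)P+Y+m$. At its $j$-th following firing, $1\le j\le R$, the follower is in a slot $s'$ and is due at $s'P+Y-j/(4R)$. For $j=R$ the type is again $p_o+1$. The follower is then due $3/4$ after a new messenger, which triggers it in turn.

Measured from $sP$, the avalanche of the follower of any slot $s$ thus starts at $Y-1$ or later. Outside the slots of the alarm, the avalanches 1 and 2 end by $A+2$ and stay separate from it. In a slot of the alarm, the main avalanche ends at $A+10+z_s$, and the follower is due in $[A+10+\frac14,A+10+\frac12)$. {\sl The wall and the follower fire together exactly when the alarm equals $1$.}

\paragraph{Messengers.}
For $2\le j\le J$, the $j$-th firing of the messenger that left the slot $s$ is due at
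$$(s+jn)P+Y-1+m+(j-1)v=(s+jn+1)P-w+\chi-(J-j)v .$$
For $j=J$ this is the last line of table \ref{arrivals}. For $j<J$ the firing comes at least $v-1$ after the end of the follower's avalanche, and at least $v$ away from the other lone messengers of the slot.

It remains to see that these firings stay clear of the next slot $s'=s+jn+1$. Measure dates from $s'P-w$. For $j=J-1$ the firing ends at $\chi-v+1<-9$. The slot $s'$ then has type $p_o-1$ and starts at $0$ or later. For $j\le J-2$ the firing ends by $-2A-20$, as does the avalanche of a follower, and no slot starts before $-A$. This completes the induction.

\subsection{Duration of the transient}

Every comparison of due dates and ends made above has a margin of at least $1/4$, except for the active tests, whose margins were given in section \ref{networks}. The next two lemmas are proved in the appendices.

\begin{lemma}\label{stable}
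For $c$ small and $Q$ large, the avalanches before the alarm have the scheduled members in each of the following cases:
(i) the initial states are changed by at most $c/N$;
(ii) the network is Boolean, and the initial states and the periods are changed as in Theorem \ref{main}(b).
\end{lemma}

\begin{lemma}\label{collapse}
In both cases, if the machine accepts, then $T_S<\infty$.
\end{lemma}

\paragraph{Proof of Theorem \ref{main}.}
A scheduled avalanche has at most $m+\Gamma$ members. If the machine does not accept, this bound holds forever and $T_S=\infty$.

If it accepts after $\tau$ steps, the alarm occurs in a slot $s_0\ge R(\tau-1)\ell\ge(\tau-1)n$. The wall of slot $0$ has fired at least $\tau-1$ times before that. Two firings of an oscillator are separated by a time of at least $(1-\alpha)a/2$: on schedule, a wall receives $N+O(1)$ pulses between them, and its period is $N/\alpha+O(1)$. Hence
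$$\tfrac12(1-\alpha)(\tau-2)\le T_S<\infty .$$

Recall that $\ell$ is of the order of $N$. The first machine, started from the increasing order, has $\tau\ge(\ell-1)!$, which gives (a). The second, started from zero, has $\tau\ge2^{\ell-1}$; started from a row with no head, it never accepts. This gives (b).

The third machine turns a formula, in polynomial time, into a population and a rational state that synchronizes exactly when the formula is true. This is the hardness in (c). Conversely, rational data can be simulated exactly in polynomial space, for the number of avalanches found in the proof of Theorem \ref{bounds}. One has $T_S<\infty$ exactly when two successive avalanches contain all the oscillators. \hfill$\square$

\section{Conclusion}
\label{conclusion}

The locking conditions of \cite{Bottani} decide whether a synchronized regime exists. They do not ensure that it is reached, and they give no useful bound on the time needed. When the periods differ by at most one pulse, groups never split and the transient is polynomial. When they may differ by a large enough fixed number of pulses, avalanches can exchange members in an organized way, and the transient can reach the order $\exp\Theta(N\log N)$ allowed by counting states. Both statements refer to periods on a fixed grid.

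The two lower bounds use different kinds of memory. Bits are restored by the tests, and so survive errors on the periods. The factor $\log N$ in the exponent comes from the order of the tokens, which are copied but never restored. For this reason Theorem \ref{main}(a) allows errors only on the initial states.

Our constants are large, and we do not know the least $D$ for which long transients occur. The periods are also specially chosen. Our results therefore do not contradict the linear times measured in \cite{Bottani} on uniform random samples, and they leave open the model with disorder on the amplitudes alone.

\appendix

\section{PROOF OF THE STABILITY OF THE SCHEDULE}

We prove Lemma \ref{stable}. Put $\eta=2c/N$, a bound on the changes of the periods and of the initial due dates. Define a perturbed schedule by keeping the members of each avalanche, and starting it at the earliest due date among its {\sl leaders}. The leaders of a main avalanche are the active copy groups in a node slot, and the wall otherwise. The leader of a follower's avalanche is the messenger if there is one, and the follower otherwise. A lone oscillator is its own leader.

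Call {\sl error} the displacement of a date from its unperturbed value. If the errors in neighboring slots differ by less than the margins, all the comparisons of section \ref{schedule} are unchanged. The perturbed schedule is then the true evolution up to the alarm.

\paragraph{Case (i).}
Dates are obtained from earlier ones by adding unperturbed constants and taking minima. So no error ever exceeds $\eta$ in absolute value. It suffices that $2\eta<1/(4\ell)$, which holds for small $c$.

\paragraph{Case (ii).}
Let $\rho(u)$ be the error of the main avalanche in the slot $Ru+p_o$, with $\rho(u)=0$ for $u<0$. Put $q=2Q$. The links between $o$ and $o'$ give
\begin{equation}
\big|\rho(u)-\min\{\rho(u-q),\rho(u-q-1)\}\big|\le2\eta . \label{rho}
\end{equation}
Fix $u_0\ge0$. Let $\tilde\rho$ equal $\rho$ before $u_0$ and satisfy (\ref{rho}) with $\eta=0$ from $u_0$ on. By induction, $|\rho-\tilde\rho|\le2\eta(2q+1)$ up to $u_0+2q^2$.

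The least of the $q+1$ values preceding $u_0$ is a lower bound for all later values of $\tilde\rho$. It is attained at some index in $[u_0,u_0+q]$, and propagates from there by steps $q$ and $q+1$. Every integer from $q(q-1)$ on is a sum of such steps, so $\tilde\rho$ is constant from $u_0+q^2$ on. Taking $u_0=\max(0,u-q^2)$, and noting that $\tilde\rho=0$ if $u_0=0$, we get
$$|\rho(u)-\rho(u')|\le4\eta(2q+1),\qquad u\le u'\le u+q^2 .$$

Now follow the leaders backwards from any avalanche of a slot $s$. Since the network is Boolean, a bounded number of steps leads to a main avalanche of type $p_o$ or to the initial data. The error is thus $\rho(u)+O(\eta)$ for some $u$ with $|Ru-s|=O(n)$. So in any $Q^2$ consecutive slots the errors differ by $O(n\eta)$. This is less than $1/8$ for small $c$, while all the margins are at least $1/4$. \hfill$\square$

\section{PROOF OF SYNCHRONIZATION AFTER THE ALARM}

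We prove Lemma \ref{collapse}. The group formed at the alarm falls behind the schedule and meets only undisturbed slots. It grows geometrically until Lemma \ref{locked} applies.

Let $s_0$ be the slot of the alarm. Continue the perturbed schedule beyond it, as if its wall and follower had stayed apart. There is no second alarm. We shift the origin of dates so that the errors in the $Q^2$ slots from $s_0$ on are below $1/8$.

Let $\theta_-$ and $\theta_+$ be the least and the largest period of table \ref{families}, diminished and increased by $\eta$. Call the walls and the followers {\sl heavy} groups. We use three properties of the construction, where $\Gamma\le m/10$:
\begin{enumerate}
\item Heavy periods are within $\Gamma$ of $nP-m$, and $\theta_+\le nP+\Gamma$.
\item A scheduled avalanche is either a single oscillator, or has at most $m+\Gamma$ members and contains a heavy group due within $\Gamma$ of its start.
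\item The heavy groups of a slot $s$ are due before $sP+\Gamma$.
\end{enumerate}

Heavy groups that fire together are next due within $2\Gamma<m$ of each other, so they fire together forever. Let $I_r=[f_r,e_r]$, $r\ge0$, be the successive true avalanches of the wall and the follower of $s_0$. Let $H_r\ge2m$ be the number of heavy oscillators in $I_r$. By property 1 and (F),
\begin{equation}
f_{r+1}\le e_r+nP-m+\Gamma,\qquad e_{r+1}\ge e_r+nP-m-\Gamma+H_r . \label{giant}
\end{equation}
The delay $x_r=e_r-(s_0+rn)P$ therefore satisfies
\begin{equation}
x_0\ge m,\qquad x_{r+1}\ge x_r+H_r/4 . \label{delay}
\end{equation}

Let $r_*$ be the first $r$ with $x_r\ge3nP/4$, and put
$$y_r=\min(x_r,3nP/4),\qquad \beta_r=s_0P+\tfrac9{10}nP+r\theta_- .$$
We consider only $r\le\sqrt n$, which will turn out to include $r_*$. For such $r$ and large $n$, the difference $\beta_r-(s_0+rn)P$ lies between $\frac45nP$ and $\frac9{10}nP$.

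\paragraph{The slots ahead are undisturbed.}
We claim that, for $r<r_*$:
\begin{quote}
$(*)$ No scheduled avalanche $[f,e]$ has $f\le e_r<e$. The true and the scheduled avalanches ending in $(e_r,\beta_r]$ are the same, and their members have followed the schedule from the start.
\end{quote}
Note two consequences of $(*)$.
\begin{enumerate}
\item[(A)] The true and the scheduled due dates in $(e_r+\theta_+,\beta_{r+1}]$ are the same. Indeed, they are set by avalanches ending in $(e_r,\beta_r]$.
\item[(B)] A heavy group whose avalanche ends in $(e_r,\beta_r]$ is not in $I_r$ and is next due after $f_{r+1}$. Indeed, the heavy members of $I_r$ are next reset at $e_{r+1}>\beta_r$. The group in question is reset after $e_r+m$, hence due after $e_r+nP-\Gamma$.
\end{enumerate}
Note also that if a scheduled avalanche starts inside $I_r$, and its members are truly due on schedule, then they all fire in $I_r$. By (F) it then ends no later than $e_r$.

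All the due dates up to $\beta_0$ are set before $I_0$, so they are on schedule. The last remark then gives $(*)$ for $r=0$.

Assume $(*)$ for $r$, with $r+1<r_*$. By (\ref{giant}), $e_{r+1}\ge e_r+\theta_++8\Gamma$. Suppose that a scheduled avalanche has $f\le e_{r+1}<e$. We show that
\begin{equation}
f>e_r+\theta_+ . \label{straddle}
\end{equation}
This is clear if $f\ge e_{r+1}-\Gamma$. Otherwise the avalanche has a heavy group, with scheduled due date $d$ such that
$$e_{r+1}>d\ge f>e_{r+1}-m-\Gamma\ge e_r+nP-2\Gamma .$$
The preceding scheduled reset of this group lies in $(e_r,\beta_r]$. By $(*)$ and (B), the group is truly due at $d$ and is a new member of $I_{r+1}$. Then (F) gives $e_{r+1}\ge e_r+nP+2m-\Gamma$. So $f>e_r+nP+m-2\Gamma$, which proves (\ref{straddle}).

By (\ref{straddle}) and (A), the avalanche starts inside $I_{r+1}$ and its members are due on schedule. Hence $e\le e_{r+1}$, a contradiction. Thus neither evolution has an avalanche in progress just after $e_{r+1}$. By (A) they have the same due dates from there up to $\beta_{r+1}$, and $(*)$ follows for $r+1$.

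\paragraph{Geometric growth.}
Let $r\le r_*$, and take a heavy group of a slot $s_0+j$ with $1\le j\le y_r/P-1$. By property 3, its scheduled due date in the slot $s_0+j+rn$ is at most $e_r$. Let $r'\le r$ be the first index for which its scheduled due date in the slot $s_0+j+r'n$ is at most $e_{r'}$. If $r'=0$, the group is in $I_0$. Otherwise it fired on schedule after $I_{r'-1}$, by $(*)$, and it is in $I_{r'}$ by (B). Therefore
$$H_r\ge2m\max\big(1,\lfloor y_r/P\rfloor\big)\ge my_r/P .$$
With (\ref{delay}) this gives $x_{r+1}\ge(1+m/(4P))\,x_r$ for $r<r_*$, so $r_*=O(\log n)$. Moreover, by (\ref{choice}), for large $n$,
$$H_{r_*}\ge2m\lfloor3n/4\rfloor>0.6\,N .$$

\paragraph{Locking.}
Put $y_{-1}=0$. For some $r\le r_*$ the increment $y_r-y_{r-1}$ is at least $3nP/(4r_*+4)$. Consider the dates between $(s_0+rn)P+y_{r-1}+\Gamma$ and $(s_0+rn)P+y_r$. They lie in $I_r$. The due dates among them are on schedule, by (A) if $r\ge1$ and directly if $r=0$.

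These dates cover at least of the order of $n/\log n$ slots. Each slot is attended by a group of the link with the shortest period. For large $n$, the avalanche $I_r$ therefore contains more than $\Delta=\theta_+-\theta_-$ fast oscillators, since $\Delta$ is bounded. By Lemma \ref{locked}(i) these also belong to $I_{r_*}$, which has more than $(N+\Delta)/2$ members. Lemma \ref{locked}(iii) gives $T_S<\infty$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Peskin} C. S. Peskin, {\sl Mathematical Aspects of Heart Physiology}, Courant Institute, New York (1975).
\bibitem{MS} R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. {\bf 50}, 1645 (1990).
\bibitem{Bottani} S. Bottani, {\sl Synchronization of Integrate and Fire oscillators with global coupling}, Phys. Rev. E {\bf 54}, 2334 (1996); arXiv:cond-mat/9607056.
\bibitem{SU} W. Senn and R. Urbanczik, {\sl Similar nonleaky integrate-and-fire neurons with instantaneous couplings always synchronize}, SIAM J. Appl. Math. {\bf 61}, 1143 (2000).
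\bibitem{OKS} K. P. O'Keeffe, P. L. Krapivsky and S. H. Strogatz, Phys. Rev. Lett. {\bf 115}, 064101 (2015).
\bibitem{OK} K. P. O'Keeffe, {\sl Arithmetic of the sync basin for pulse-coupled oscillators}, arXiv:2609.01668 (2026).
\bibitem{Zumdieck} A. Zumdieck, M. Timme, T. Geisel and F. Wolf, Phys. Rev. Lett. {\bf 93}, 244103 (2004).
\bibitem{Zillmer} R. Zillmer, R. Livi, A. Politi and A. Torcini, Phys. Rev. E {\bf 74}, 036203 (2006).
\bibitem{Goles} E. Goles and J. Olivos, Information and Control {\bf 51}, 98 (1981).
\bibitem{Maass} W. Maass, Neural Computation {\bf 8}, 1 (1996).
\bibitem{HI} F. C. Hoppensteadt and E. M. Izhikevich, Phys. Rev. Lett. {\bf 82}, 2983 (1999).
\bibitem{Arecchi} F. T. Arecchi, G. Giacomelli, A. Lapucci and R. Meucci, Phys. Rev. A {\bf 45}, R4225 (1992).
\bibitem{Knuth} D. E. Knuth, {\sl The Art of Computer Programming}, Vol. 4A, section 7.2.1.2, Addison-Wesley (2011).
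\bibitem{GJ} M. R. Garey and D. S. Johnson, {\sl Computers and Intractability}, section 7.4, Freeman (1979).
\end{thebibliography}

\end{document}
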